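# Universal Clustering by Heterogeneous Workers with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $\ell$ objects are clustered from the answers of crowd workers, each influenced by her previous answer and by her last answer to an object of the same class. Treating the pool as one Markov worker, Raman and Varshney placed the number of workers needed between $\theta^{-1}$ and roughly $\theta^{-2}$ in the memory quality $\theta$. This paper gives every worker her own unknown kernels and takes $\theta$ to be the average individual quality. The number of classes and the answer alphabet are fixed, and $\theta$ is small. If kernel entries are bounded below by a small constant and every class has at least $m$ objects, with $m$ between a constant and $\ell/2$, the minimax sample complexity at error probability $\epsilon$ is
$$\Theta\Big(\Big(\frac1\theta+\frac1{m\theta^2}\Big)\log\frac\ell\epsilon\Big).$$
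For unrestricted kernels and classes of linear size there is a threshold near $\theta=1/\ell$. When $\theta\ge C(\log\ell)/\ell$, $O(\theta^{-1}\log(1/\theta)\log(\ell/\epsilon))$ workers suffice. When $\theta\le1/(8\ell)$ and there are at least four answer symbols, no number of workers suffices. If quality is instead measured on the pooled answers, $\Omega(\theta^{-2}\log(\ell/\epsilon))$ workers are necessary.

## I. Introduction

A worker who labels many objects tends to remember what she said about similar ones. Raman and Varshney [1] observed that this memory can be used to cluster the objects without knowledge of the worker channels. Their decoder uses about $\theta^{-2}\log\ell$ workers. Their converses give $\Omega(\log\ell)$ for fixed $\theta$ and $\Omega(1/\theta)$ for fixed $\ell$.

The model of [1] gives each worker her own Markov kernels, but the analysis takes the average over the pool to be Markov too. This generally fails. If half the workers tend to repeat an earlier answer and half tend to avoid it, the correlation between the two answers can cancel. The clustering is then visible only because each worker shows the same habit several times.

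We study the cost of this heterogeneity. It is governed by $m\theta$, which measures how much one worker reveals about her own habit on the smallest class.

### A. Prior Work

When the pooled law is Markov, the parents of an answer can be found by conditional independence tests. Bhattacharyya *et al.* [2] distinguish zero conditional mutual information from $\theta$ with $\tilde O(1/\theta)$ samples; see also [3], [4]. This suggests that the exponent $2$ in [1] can be lowered to $1$. Our converses show that it cannot for general pools.

Work on learning a graph from a mixture, such as [5], [6], assumes a finite number of components together with rank or faithfulness conditions. Our pools are arbitrary. Deinterleaving [7] recovers a partition from one long ergodic sample. Budget-optimal crowdsourcing [8] allows heterogeneous workers, but without memory.

The closest rates arise in high-dimensional isotropic Gaussian mixtures. Ndaoud [9] and Even, Giraud and Verzelen [10] show that exact recovery of balanced classes in dimension $n$ needs squared separation of order $\log\ell+\sqrt{n\log\ell/m}$. Substituting $n\theta$ for the squared separation gives the form of our rate. Their results do not apply here, because an object has no feature vector of its own: the answer it depends on is determined by the unknown clustering.

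We borrow several tools:

- estimation by pairwise tests [11];
- classification from training samples [12], with a quadratic statistic as in [13];
- Besag's coding method [14];
- a test function of Baraud and Birgé [15].

### B. Main Contributions

For workers whose kernel entries are bounded below, we determine the sample complexity up to constants, jointly in $\ell,m,\theta$ and $\epsilon$, once $m$ exceeds a constant (Section IV). The exponent of $1/\theta$ is $1$ for $\theta\ge1/m$ and $2$ for $\theta\le1/m$. Each of the two exponents in [1] is therefore correct in one regime.

For unrestricted workers, classes of linear size and at least four symbols, the second regime becomes impossibility. We locate the threshold within a factor $O(\log\ell)$ (Section V).

We then obtain the tight rate for the unified model of [1], under the assumptions of Section IV. We also prove a quadratic converse in terms of the pooled quality used in [1] (Section VI).

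The results concern sample complexity. Our decoders search over all partitions and take exponential time.

## II. Model

### A. Workers

A labeling is a map $T:[\ell]\to[\tau]$, with $\tau\ge2$. Let $\mathcal L_m$ be the set of labelings whose nonempty classes all have at least $m$ objects. Answers lie in an alphabet $\mathcal Y$ of size $q\ge2$; in [1], $q=\tau+1$.

Each worker sees every object once, in an order chosen by the employer. Let $t_i$ and $Y_i$ be the label and the answer at position $i$, and let $\tilde\imath=\max\{j<i:t_j=t_i\}$. Position $i$ is a *recall* if $\tilde\imath$ exists and $\tilde\imath\le i-2$. Given the past, $Y_i$ has law
$$Q(\cdot\mid Y_{i-1},Y_{\tilde\imath},t_i)\ \text{ at a recall},\qquad Q(\cdot\mid Y_{i-1},t_i)\ \text{ at any other } i\geq 2,$$
and $Y_1\sim Q(\cdot\mid t_1)$. A worker is such a triple of kernels, as in the long-term model of [1]. She is *$\kappa$-noisy* if all their entries are at least $\kappa$.

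A *pool* is any distribution over workers, and $W$ denotes a draw from it. The employer hires $n$ independent draws. He sees which answers came from the same worker, but not her kernels.

### B. Memory Quality

**Definition 1.** The *memory quality* of a pool on $T$ is
$$\tfrac12\min\big[I(Y_i;Y_{i-1},Y_{\tilde\imath}\mid W)-I(Y_i;Y_{i-1},Y_j\mid W)\big].$$
The minimum is over orders, recalls $i$, and $j<i$ with $j\ne\tilde\imath$; an empty minimum is $+\infty$. The *pooled quality* is the same quantity without conditioning on $W$.

The pooled quality is the parameter $\theta_m$ of [1], with the comparison made at each recall. Other positions must be excluded, since for a Markov law the gap there cannot be positive. The two qualities agree when all workers are identical.

By the Markov property, the bracket in Definition 1 equals $I(Y_i;Y_{\tilde\imath}\mid Y_{i-1},Y_j,W)$. Take $j=i-1$. Memory quality at least $\theta$ then implies, at every recall and for every kernel $R$ that may depend on $W$,
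$$2\theta\le\mathbb E\,D\big(Q(\cdot\mid Y_{i-1},Y_{\tilde\imath},t_i)\,\big\|\,R(\cdot\mid Y_{i-1})\big).\tag{1}$$

### C. Universal Clustering Performance

**Definition 2.** The *sample complexity* $N^*_\kappa$ is the least $n$ for which some scheme outputs the partition induced by $T$ with probability at least $1-\epsilon$. This must hold for every $T\in\mathcal L_m$ and every pool of $\kappa$-noisy workers with memory quality at least $\theta$ on $T$.

Schemes may be randomized and may know $m,\theta,\kappa$. The order shown to a worker may depend on the answers of earlier workers. The case $\kappa=0$ places no restriction on the kernels. Labels in [1] are drawn from a prior, and a fixed prior gives $m$ proportional to $\ell$ with high probability.

Throughout, $\epsilon\le1/4$ and logarithms are natural. Positive constants $c,C,c_0,\dots$ depend only on $\tau$, $q$ and, where they appear, $\kappa$ and $\alpha$. We write $H(p,r)=\|\sqrt p-\sqrt r\|_2$.

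## III. Clustering by Pairwise Tests

### A. Distance Between Partitions

Take two partitions induced by labelings in $\mathcal L_m$. A *cell* is a nonempty intersection of a class of one with a class of the other. It is *dominant* if it is a largest cell in both of its classes. The *distance* $d$ is the largest size of a cell that shares a class with a different, dominant cell, or $0$ if there is none.

**Lemma 1.** Distinct partitions have $d\ge1$. At most $(\tau\ell)^{\tau^2d}$ partitions are at distance $d$ from a given one.

*Proof.* A largest non-dominant cell shares a class with a strictly larger cell, which must be dominant. So every non-dominant cell has at most $d$ objects. The cells with more than $d$ objects are therefore dominant, and no two of them share a class. They define a partial matching of the classes and miss at most $\tau^2d$ objects. After renaming labels, the two labelings differ on at most $\tau^2d$ objects. Both claims follow. ∎

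For each pair of distinct partitions, fix a cell $U$ of size $d$ and a dominant cell $V\ne U$ that share a class. Let $P$ be the partition that joins $U$ and $V$, and $P'$ the one that separates them. Let $B$ be a largest cell in the $P'$-class of $U$; possibly $B=U$. Then
$$|U|=d,\qquad |V|,|B|\ge M:=\max\{d,m/\tau\}.$$

**Algorithm 1.**

1. Show each worker an independent, uniformly random order.
2. Run a test between every pair of partitions.
3. Output the partition that wins all of its tests, if there is one.

**Lemma 2.** Suppose that, conditionally on an event of probability at least $1-\epsilon/2$, the true partition loses each test at distance $d$ with probability at most $q^3e^{-dx}$. If $x\ge C\log(\ell/\epsilon)$, Algorithm 1 errs with probability at most $\epsilon$.

*Proof.* Apply Lemma 1 and $q^3\sum_{d\ge1}\big((\tau\ell)^{\tau^2}e^{-x}\big)^d\le\epsilon/2$. ∎

### B. Patterns in a Random Order

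The tests use quadruples of objects with the pattern $V,X,V,V$, where $X$ is $U$, $V$ or $B$.

**Lemma 3.** Let $L$ objects be divided into groups. Place each group uniformly at random in its own set of slots, independently of the others. Let $V$ and $X\neq\emptyset$ each be a subset of a group, with $|V|\ge\eta L\ge16$. Fix at least $\eta L$ disjoint quadruples of slots that belong, in order, to the groups of $V,X,V,V$. The number of these filled from $V,X,V,V$ stochastically dominates $\mathrm{Bin}(r,(\eta/2)^4)$, where $r=\lceil\eta|X|/16\rceil\le\eta L/8$.

*Proof.* Perform $r$ trials. In each, reveal the slot of an unrevealed object of $X$; one exists because $4(r-1)<|X|$. If it is the second slot of an untouched quadruple, reveal the other three occupants. At least $\eta L/2$ quadruples always remain untouched, and at least $\eta L/2$ objects of $V$ remain unrevealed. Each trial thus succeeds with conditional probability at least $(\eta/2)^4$. ∎

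In both tests, a worker supplies quadruples of three *kinds*: a disputed kind $*$ and reference kinds $0$ and $1$. Their numbers will satisfy
$$\Pr[N_*\le c_0d]\le e^{-c_0d},\qquad \Pr[N_\iota\le c_0M]\le e^{-c_0M}\quad(\iota=0,1)\tag{2}$$
for a constant $c_0\le1$. Put $k=\lceil c_0d/8\rceil$ and $K=\lceil c_0M/8\rceil$. Call the worker *good* if $N_*\ge k$ and $N_0,N_1\ge4K$.

**Lemma 4.** If (2) holds and $m$ exceeds a constant, then $\mathbb E\,e^{-x\mathbf 1\{\text{good}\}}\le e^{-c_1x}$ for $0\le x\le d$.

*Proof.* For large $m$ we have $4K\le c_0M$. The worker then fails to be good with probability at most
$$e^{-c_0d/2}\big(e^{-c_0/2}+2e^{-c_0M/2}\big)\le z:=e^{-c_0d/2}.$$
At $x=d$ the expectation is at most $2z-z^2$. The function $-d^{-1}\log(2z-z^2)$ is positive and tends to $c_0/2$, so it has a positive infimum $c_1$ over $d\ge1$. Jensen's inequality gives the claim for $x<d$. ∎

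## IV. Noisy Workers

When $m\theta$ is small, a worker's memory cannot be estimated from her own answers. A weak signal must be summed over many workers, so even a small bias matters. Empirical transition frequencies are biased in finite samples [16]. We therefore select answers that are exactly independent given all the others.

### A. The Test

Fix a symbol $o\in\mathcal Y$, and let $(a,b,y)\in\mathcal Y^3$. We choose a set $J$ of objects and cut the positions holding $J$ into successive quadruples $i_1<i_2<i_3<i_4$. Only quadruples with a pattern $V,X,V,V$ are used.

*Dense case: $|V|\ge\ell/\tau^2$.* Take $J=[\ell]$ and require $(Y_{i_1},Y_{i_2},Y_{i_4})=(b,a,o)$. The kinds $*,0,1$ have $X=U,V,B$ respectively.

*Sparse case: $|V|<\ell/\tau^2$.* Let $J$ be the union of the two classes containing $V$, and let $Z$ be a largest cell. Then $|Z|\ge\ell/\tau^2$. Since $V$ is dominant, $Z\cap J=\emptyset$ and $|J|\le\tau^2|V|$. Require that positions $i_3\pm1$ hold objects of $Z$, and that
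$$Y_{i_3-1}=a,\qquad Y_{i_1}=Y_{i_3+1}=Y_{i_4-1}=Y_{i_4}=o.$$
The kinds $*,0,1$ have $(X,Y_{i_2})=(U,b),(V,b),(V,o)$ respectively.

For a good worker, choose five disjoint samples at random: $k$ quadruples of each kind, and $K$ more of each reference kind. Let $f_*,f_0,f_1$ and $F_0,F_1$ be the frequencies of $Y_{i_3}=y$ in these samples. Set
$$S=\Big(f_*-\frac{f_0+f_1}2\Big)(F_0-F_1).$$
For any other worker set $S=0$. Writing $S_w$ for the statistic of worker $w$, declare $P'$ the winner if $\sum_wS_w\le-\gamma n$ for some $(a,b,y)$. Otherwise $P$ wins. The threshold $\gamma$ is chosen below.

### B. Consistency

**Lemma 5.** For every $\kappa$-noisy worker, $\kappa>0$, the bounds (2) hold once $m$ exceeds a constant.

*Proof.* Apply Lemma 3 to the relative order of $J$, with one group and $\eta=1/(2\tau^2)$. Keep at most $r$ of the resulting quadruples.

In the sparse case, next reveal the two neighbors of the third object of each kept quadruple, one at a time. Consider an unrevealed $z\in Z$. Given the order of all other objects, $z$ is uniform over the gaps that do not separate a revealed adjacent pair. The gap being examined is one of these, since the third objects are at least four apart in the order of $J$. So $z$ is the neighbor with probability at least $1/\ell$. At least $|Z|-2r\ge|Z|/2$ objects of $Z$ are unrevealed. Hence each neighbor lies in $Z$ with conditional probability at least $1/(2\tau^2)$.

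Given the order, the quadruples span disjoint intervals. Each has its required answers with probability at least $\kappa^6$, conditionally on all earlier answers. The number of each kind therefore dominates $\mathrm{Bin}(r,c)$, and Chernoff's bound gives (2). ∎

Call $i_3$ a *site* if its quadruple meets the requirements on objects for some kind. The sites depend only on the order, and the kinds do not depend on the answers at sites. Define
$$v_t(Q)=\sum_{a,b,y}\big(Q(y\mid a,b,t)-Q(y\mid a,o,t)\big)^2 .$$

**Lemma 6.** Suppose $P$ or $P'$ is true. Given a worker's kernels, her order and her answers outside the sites, her answers at the sites are independent. At sites of kinds $*,0,1$ they have laws $p_*,p_0,p_1$, which do not depend on the order or on the other answers.

If $P$ is true, then $p_*=p_0$. If $P'$ is true, then $p_*=p_1$ and, with $t$ the true label of $V$,
$$v_t(Q)\le C\sum_{a,b,y}\big(p_0(y)-p_1(y)\big)^2 .\tag{3}$$

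*Proof.* The joint law has one factor per position. The answer at a site $i_3$ enters only the factors at $i_3$, $i_3+1$ and $i_4$. These involve only positions in $[i_1,i_4]$, and hence no other site. This gives independence.

The conditional law at a site of any kind is proportional to its own factor times $g(y)$. In the dense case $g(y)=Q(o\mid y,t)$. In the sparse case $g(y)=Q(o\mid y,a,t_Z)\,Q(o\mid o,y,t)$, where $t_Z$ is the true label of $Z$. The site's own factor is as follows.

| Case and truth | Kind $*$ | Kind $0$ | Kind $1$ |
|---|---|---|---|
| dense, $P$ | $Q(y\mid a,t)$ | $Q(y\mid a,t)$ | $Q(y\mid a,t)$ if $B$ has label $t$, otherwise $Q(y\mid a,b,t)$ |
| dense, $P'$ | $Q(y\mid a,b,t)$ | $Q(y\mid a,t)$ | $Q(y\mid a,b,t)$ |
| sparse, $P$ | $Q(y\mid a,b,t)$ | $Q(y\mid a,b,t)$ | $Q(y\mid a,o,t)$ |
| sparse, $P'$ | $Q(y\mid a,o,t)$ | $Q(y\mid a,b,t)$ | $Q(y\mid a,o,t)$ |

The equalities follow. The own factor is recovered by normalizing $p_\iota/g$, and $\kappa^2\le g\le1$. So the own factors of kinds $0$ and $1$ are within $2\kappa^{-2}\|p_0-p_1\|_1$ in $\ell_1$ distance. This gives (3) in the sparse case. In the dense case, also apply the triangle inequality through $Q(\cdot\mid a,t)$. ∎

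**Theorem 1.** For $\kappa>0$ there are constants $m_0,C$ such that, for $m\ge m_0$ and $0<\theta\le1$,
$$N^*_\kappa\le C\Big(\frac1\theta+\frac1{m\theta^2}\Big)\log\frac\ell\epsilon .$$

*Proof.* The true partition can play the role of $P'$ only if it has at least two classes. In that case every class $t$ has a recall in some order. Apply (1) with $R(\cdot\mid a)=Q(\cdot\mid a,o,t)$ and bound $D$ by $\chi^2$. This gives $\mathbb Ev_t\ge2\kappa\theta$. Since $v_t\le2q^2$, Chernoff's bound shows that, with probability at least $1-\epsilon/2$,
$$\sum_wv_t(Q^w)\ge\kappa\theta n\quad\text{for every class }t.\tag{4}$$
Condition on kernels satisfying (4), or on arbitrary kernels if there is only one class.

Let $\Delta_w=p_0(y)-p_1(y)$ for worker $w$. If $P'$ is true, (3) and (4) give a triple $(a,b,y)$ with $\sum_w\Delta_w^2\ge c_2\theta n$. Set
$$\gamma=c_1c_2\theta/8,\qquad \lambda=k\min\{1/4,K\gamma\}.$$
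For a good worker, under the conditioning of Lemma 6, Lemma 9 in Appendix A gives
$$\mathbb E\,e^{\mp\lambda S_w}\le\exp\big(-\lambda\Delta_w^2/4+\lambda\gamma/2\big).$$
The upper sign applies if $P$ is true and the lower sign if $P'$ is true.

If $P$ is true, then $\mathbb Ee^{-\lambda S_w}\le e^{\lambda\gamma/2}$ for every worker. Each of the $q^3$ sums crosses the threshold with probability at most $e^{-\lambda\gamma n/2}$.

If $P'$ is true, Lemma 4 gives $\mathbb Ee^{\lambda S_w}\le\exp(\lambda\gamma/2-c_1\lambda\Delta_w^2/4)$. For the triple found above,
$$\Pr\Big[\sum_wS_w>-\gamma n\Big]\le\exp\big(\tfrac32\lambda\gamma n-2\lambda\gamma n\big)=e^{-\lambda\gamma n/2}.$$

Finally, $\lambda\gamma\ge c\,d\min\{\theta,m\theta^2\}$, so Lemma 2 applies. ∎

The pool enters only through (4). The guarantee thus holds for any fixed list of noisy workers satisfying (4), even if most of them have no memory.

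### C. Lower Bound on Sample Complexity

Let $m<\ell/2$. Let $T^0$ give label $2$ to the objects in $[m]$ and label $1$ to the rest. For $u>m$, let $T^u$ also give label $2$ to $u$. All these labelings lie in $\mathcal L_m$. Two facts hold in every order.

- There are at most $2m+2$ recalls, since each holds or directly follows an object of class $2$.
- Passing from $T^0$ to $T^u$ changes $(t_i,\tilde\imath)$ at no more than three *affected* positions: that of $u$, and the next position of each class.

**Lemma 7.** Fix a pool. Suppose that, for every $u$ and every order, one worker's answers under $T^u$ have divergence at most $\beta$ from those under $T^0$. A scheme with error at most $\epsilon$ on all these labelings needs $n\ge c\beta^{-1}\log(\ell/\epsilon)$.

*Proof.* For some $u$, the partition of $T^u$ is output under $T^0$ with probability at most $\epsilon/(\ell-m)\le2\epsilon/\ell$. Under $T^u$ it is output with probability at least $3/4$. The chain rule and data processing give $n\beta\ge\frac34\log\frac{\ell}{2\epsilon}-\log2$. The claim follows since $\ell/\epsilon\ge12$. ∎

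**Theorem 2.** If $0\le\kappa\le1/(4q)$, $1\le m<\ell/2$ and $0<\theta\le1/512$, then
$$N^*_\kappa\ge c\Big(\frac1\theta+\frac1{m\theta^2}\Big)\log\frac\ell\epsilon .$$

*Proof.* We use answers $\pm1$. For $q>2$, split $\mathcal Y$ into two nonempty parts and replace each answer by a uniform symbol of the corresponding part. This changes none of the information quantities below.

For later use we include a parameter $\delta\in[0,1/4]$; this theorem needs only $\delta=0$. Let $\pi_1(y)=(1+\delta y)/2$ and $\pi_2(y)=(1-\delta y)/2$. Let $\phi_t(y)$ be $y$ standardized under $\pi_t$, so that $\phi_t^2\le2$. Put $\rho=\sqrt{8\theta}\le1/8$.

A worker has a uniform hidden sign $s$. At a recall she uses
$$Q(y\mid a,b,t)=\pi_t(y)\big(1+s\rho\,\phi_t(y)\phi_t(b)\big),$$
and elsewhere she draws from $\pi_t$. All these probabilities are at least $1/4$. Given $s$, each $Y_i$ has marginal $\pi_{t_i}$.

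*Quality.* Given $s$, different classes are independent. Two answers in one class have density $1+r\phi_t(y)\phi_t(y')$ relative to $\pi_t\otimes\pi_t$. Their mutual information lies in $[r^2/3,r^2]$, because $x^2/3\le(1+x)\log(1+x)-x\le x^2$ for $|x|\le1$. At a recall $i$, we have $|r|=\rho$ for $\tilde\imath$ and $|r|\le\rho^2$ for earlier members of the class. The quality is therefore at least $\frac12(\rho^2/3-\rho^4)\ge\theta$.

*Divergence.* We use the chain rule over positions and bound each term by $\chi^2$. If $s$ is revealed, only affected positions contribute. The divergence is thus at most $C(\delta^2+\rho^2)$.

Now keep $s$ hidden. Put $x_i=\rho\phi_{t_i}(Y_i)\phi_{t_i}(Y_{\tilde\imath})$ at recalls and $x_i=0$ elsewhere. The conditional probability of $Y_i$ given the past is
$$\pi_{t_i}(Y_i)(1+\hat s_ix_i),\qquad \hat s_i=\mathbb E[s\mid Y_1,\dots,Y_{i-1}]=\tanh\sum_{j<i}\operatorname{artanh}x_j .$$
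On a given answer sequence, the sums for $T^u$ and $T^0$ differ in at most three terms. The two values of $\hat s_i$ therefore differ by at most $C\rho$.

It follows that an unaffected recall contributes at most $C\rho^4$, and any other unaffected position contributes nothing. An affected position contributes at most $C(\delta^2+\rho^2\mathbb E\hat s_i^2+\rho^4)$. By Pinsker's inequality,
$$\tfrac12\mathbb E\hat s_i^2\le I(s;Y_1,\dots,Y_\ell)\le\mathbb E\,D\Big(P_{Y\mid s}\,\Big\|\,\prod_j\pi_{t_j}\Big)\le(2m+2)\rho^2 .$$
The divergence is thus also at most $C(\delta^2+m\rho^4)$. Lemma 7 applies with
$$\beta=C\big(\delta^2+\min\{\theta,m\theta^2\}\big).\tag{5}$$
∎

**Corollary 1.** For fixed $0<\kappa\le1/(4q)$, and uniformly over $m_0\le m<\ell/2$, $0<\theta\le1/512$ and $\epsilon\le1/4$,
$$N^*_\kappa=\Theta\Big(\Big(\frac1\theta+\frac1{m\theta^2}\Big)\log\frac\ell\epsilon\Big).$$

Some lower bound on $m$ is needed. Take the pool above with $\delta=0$, and let class $2$ be a single object. There is at most one recall, so the answers are uniform whichever object it is.

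## V. Unrestricted Workers

We now allow arbitrary kernels, with no assumption of mixing or stationarity. Conditioning on the other answers may then leave no randomness at a site. Instead we condition on all the answers and use only the randomness of the order.

### A. The Test

Cut all positions into successive quadruples. The kinds $*,0,1$ are those with pattern $V,X,V,V$ for $X=U,V,B$ respectively. There is no requirement on answers. The *feature* of a quadruple is the triple of its first three answers.

For a good worker, choose disjoint random samples of $k,K,K$ quadruples of the three kinds. Let $\hat r_*,\hat r_0,\hat r_1$ be the empirical laws of their features. With $0/0=0$, set
$$\psi=\frac{\sqrt{\hat r_0}-\sqrt{\hat r_1}}{\sqrt{\hat r_0}+\sqrt{\hat r_1}},\qquad S=\Big\langle\hat r_*-\frac{\hat r_0+\hat r_1}2,\ \psi\Big\rangle.\tag{6}$$
For any other worker set $S=0$. Declare $P'$ the winner if $\sum_wS_w\le-\gamma n$, and $P$ otherwise.

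### B. Consistency

For one worker, *population $(t,t')$* is the set of quadruples with true labels $(t,t',t,t)$. Let $r^{t,t'}$ be the empirical law of its features. Write $\theta'=\theta/\log(1/\theta)$.

**Lemma 8.** Let the pool have memory quality at least $\theta$, where $\theta$ is below a small constant. Fix an order in which the populations $(t,t)$ and $(t,t')$ are nonempty, with $t'\ne t$. Then $\mathbb EH^2(r^{t,t},r^{t,t'})\ge c\theta'$.

*Proof.* Abbreviate $Q_0=Q(\cdot\mid a,t)$ and $Q_1=Q(\cdot\mid a,b,t)$. Given $W$, the two empirical laws have means $\nu_0Q_0$ and $\nu_1Q_1$, for some laws $\nu_0,\nu_1$ of $(b,a)$. The triangle inequality and data processing give
$$H(\nu_1Q_0,\nu_1Q_1)\le H(\nu_1,\nu_0)+H(\nu_0Q_0,\nu_1Q_1)\le2H(\nu_0Q_0,\nu_1Q_1).$$
By joint convexity of $H^2$,
$$A:=\mathbb E_W\mathbb E_{\nu_1}H^2(Q_0,Q_1)\le4\,\mathbb EH^2(r^{t,t},r^{t,t'}).$$

Take $R=(1-\theta^2)Q_0+\theta^2/q$, so that $H^2(Q_0,R)\le2\theta^2$. We use the inequality $D(p\|r)\le(2+\log\|p/r\|_\infty)H^2(p,r)$ of [17, Lemma 5]. The third positions of population $(t,t')$ are recalls. Averaging (1) over them gives
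$$2\theta\le\big(2+\log(q/\theta^2)\big)(2A+4\theta^2).$$
Hence $A\ge c\theta'$ for small $\theta$. ∎

**Theorem 3.** For $\alpha>0$ there are constants $\ell_0,\theta_0,C$ such that, if $\ell\ge\ell_0$, $m\ge\alpha\ell$ and $C(\log\ell)/\ell\le\theta\le\theta_0$, then
$$N_0^*\le C\,\frac{\log(1/\theta)}\theta\,\log\frac\ell\epsilon .$$

*Proof.* Call an order *typical* if population $(t,t')$ has at least $\eta\ell$ members for all nonempty classes $t,t'$, equal or not. By Lemma 3 with one group, a small constant $\eta\le\alpha/\tau$ makes an order typical with probability at least $1/2$.

Let $h_w(t,t')=H(r^{t,t},r^{t,t'})$ if worker $w$ has a typical order, and $0$ otherwise. Lemma 8 and Chernoff's bound give, with probability at least $1-\epsilon/2$,
$$\sum_wh_w^2(t,t')\ge c_3\theta'n\quad\text{for all distinct nonempty classes }t,t'.\tag{7}$$

Condition on every worker's kernels, label sequence and answers, and suppose that (7) holds. The answers depend on the order only through the label sequence. So the objects of each class remain uniformly placed in the positions of that class, independently across classes and workers. This has two consequences.

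First, for a typical order, Lemma 3 with the true classes as groups gives (2). Hence Lemma 4 applies.

Second, permuting the contents of quadruples within a population preserves the conditional law. Given that a worker is good, her three samples are therefore uniformly random disjoint subsets of their populations. Kind $*$ shares its population with kind $0$ if $P$ is true, and with kind $1$ if $P'$ is true.

Take $\lambda=k/(66q^3)$, and let $t,t'$ be the true labels of $V,U$. Lemma 10 in Appendix B and Lemma 4 give
$$\mathbb Ee^{-\lambda S_w}\le e^{C_1\lambda/K}\ \text{ under }P,\qquad \mathbb Ee^{\lambda S_w}\le e^{C_1\lambda/K-c_1\lambda h_w^2(t,t')/16}\ \text{ under }P'.$$

Set $\gamma=c_1c_3\theta'/32$. Since $K\ge c\ell$ and $\theta'\ge C/\ell$, taking $C$ large ensures $C_1/K\le\gamma/2$. By (7) and Markov's inequality, either error has probability at most $e^{-\lambda\gamma n/2}\le e^{-cd\theta'n}$. Lemma 2 completes the proof. ∎

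For $m<\ell/2$, Theorem 2 shows that this bound is optimal within the factor $\log(1/\theta)$.

### C. Impossibility Below the Threshold

The following workers eventually become stuck on one answer. They use their memory only to choose it.

**Theorem 4.** Let $q\ge4$. There is a pool of two worker types with memory quality at least $1/(8\ell)$ on every labeling, whose answers have the same law for all labelings and orders. Consequently $N_0^*=\infty$ whenever $m\le\ell/2$ and $\theta\le1/(8\ell)$.

*Proof.* Use the symbols $\pm1,\pm2$ and a uniform hidden sign $s$. The first answer is uniform on $\pm1$. If $|Y_{i-1}|=2$, then $Y_i=Y_{i-1}$. Otherwise:

- with probability $1-1/\ell$, $Y_i$ is uniform on $\pm1$;
- with probability $1/\ell$, $Y_i=2sY_{\tilde\imath}$ at a recall, and $Y_i$ is uniform on $\pm2$ elsewhere.

The time at which the worker becomes stuck does not depend on the labels. The sign $s$ is used at most once and is independent of all earlier answers. After averaging over $s$, the repeated symbol is therefore uniform and independent of the past. So the law of the answers depends on neither the labeling nor the order.

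Fix a recall $i$ and $j<i$ with $j\ne\tilde\imath$. The event $|Y_{i-1}|=1$ has probability $(1-1/\ell)^{i-2}\ge1/e$. On this event, $Y_{\tilde\imath}$ is a uniform bit given $(Y_{i-1},Y_j,s)$, and $Y_i$ reveals it with probability $1/\ell$. Thus
$$I(Y_i;Y_{\tilde\imath}\mid Y_{i-1},Y_j,W)\ge\frac{\log2}{e\ell}\ge\frac1{4\ell}.$$

If $m\le\ell/2$, then $\mathcal L_m$ induces at least two partitions. Every scheme errs on one of them with probability at least $1/2$. ∎

## VI. Unified Worker Model

### A. Distance and Memory Together

In the unified model of [1], a worker's marginal answer law depends only on the class of the object. The *distance quality* is the least total variation distance between the pooled marginals of two nonempty classes. Let $N_u^*$ be defined as $N^*_\kappa$, over pools of this kind with distance quality at least a known $\theta_d$.

**Corollary 2.** Under the assumptions of Corollary 1, and for $0\le\theta_d\le1/4$,
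$$N_u^*=\Theta\Big(\frac{\log(\ell/\epsilon)}{\theta_d^2+\min\{\theta,m\theta^2\}}\Big).$$

*Proof.* By Hoeffding's inequality, $C\theta_d^{-2}\log(\ell/\epsilon)$ workers estimate every object's pooled marginal within $\theta_d/5$, with probability at least $1-\epsilon$. These estimates determine the partition. Use the cheaper of this scheme and that of Theorem 1.

The pool of Theorem 2 belongs to the unified model and has distance quality $\delta$. The converse follows from (5) with $\delta=\theta_d$. ∎

Memory thus lowers the order of the worst-case cost exactly when $\theta\gg\theta_d^2+\theta_d/\sqrt m$.

### B. Lower Bound in the Pooled Quality

The memory in Theorems 2 and 4 cancels on pooling, so those theorems do not bound the cost in terms of the pooled quality. The next one does, for every $m<\ell/2$.

**Theorem 5.** Let $1\le m<\ell/2$ and $0<\theta_m\le1/56$. A scheme with error at most $\epsilon$ for all $T\in\mathcal L_m$ and all pools of pooled quality at least $\theta_m$ needs
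$$n\ge c\,\theta_m^{-2}\log(\ell/\epsilon).$$
This holds already for a pool of two $1/(8q)$-noisy worker types in the unified model.

*Proof.* As in Theorem 2, binary answers suffice. Put $\rho=28\theta_m\le1/2$. A worker has a uniform hidden sign $s$ and a bias $\pi_s(y)=(2+sy)/4$. At a recall she copies $Y_{\tilde\imath}$ with probability $\rho$. In all other cases she draws afresh from $\pi_s$. If $s$ is revealed, only affected positions contribute to the divergence, so Lemma 7 applies with $\beta=C\rho^2$.

It remains to bound the pooled quality. Given $s$, let $Y',Y''$ be independent draws from $\pi_s$. Let $Y$ copy $Y''$ with probability $r$ and otherwise be a fresh draw. With $h_2$ the binary entropy, direct computation gives
$$\Psi(r):=I(Y;Y',Y'')=\log2-\tfrac58h_2(0.7+0.3r)-\tfrac38h_2(0.5+0.5r).$$
Hence $\Psi'(r)\ge\frac3{16}\log\frac73>\frac17$.

At a recall, $I(Y_i;Y_{i-1},Y_{\tilde\imath})=\Psi(\rho)$. An earlier $j$ in the same class gives at most $\Psi(\rho^2)$. For $j$ in the other class, $(Y_{i-1},Y_j)$ is independent of $Y_i$ given $s$. This pair is obtained from two independent draws by a channel that does not depend on $s$, so it gives at most $\Psi(0)$. The pooled quality is therefore at least $(\rho-\rho^2)/14\ge\theta_m$. ∎

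The order $\theta_m^{-2}\log\ell$ stated in [1] thus cannot be lowered over all the pools that its worker model allows.

## VII. Conclusion

For noisy workers and classes above a constant size, the cost of universal clustering is linear in $1/\theta$ when $m\theta\ge1$ and quadratic when $m\theta\le1$. For unrestricted workers with at least four answer symbols, memory of quality $1/(8\ell)$ can be invisible altogether.

We have not closed the gap between $1/\ell$ and $(\log\ell)/\ell$ in Theorems 3 and 4. We also do not know whether a polynomial-time decoder attains the rate of Corollary 1.

## Appendix A. Concentration of the Product Statistic

**Lemma 9.** Let $k\le K$. Let $f_*,f_0,f_1,F_0,F_1$ be independent binomial frequencies with sample sizes $k,k,k,K,K$ and means $p_\iota,p_0,p_1,p_0,p_1$, where $\iota\in\{0,1\}$. Put $\Delta=p_0-p_1$ and $S=(f_*-(f_0+f_1)/2)(F_0-F_1)$. For $0\le\lambda\le k/4$,
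$$\mathbb Ee^{-(-1)^\iota\lambda S}\le\exp\Big(-\frac{\lambda\Delta^2}4+\frac{\lambda^2}{2kK}\Big).$$

*Proof.* Write $(-1)^\iota S=(\Delta/2+\xi)(\Delta+\zeta)$, with $\xi,\zeta$ independent and centered. Hoeffding's lemma gives $\mathbb Ee^{x\xi}\le e^{x^2/(4k)}$ and $\mathbb Ee^{x\zeta}\le e^{x^2/(4K)}$. Integrating the second bound over a Gaussian $x$ gives
$$\mathbb Ee^{u\zeta^2}\le(1-u/K)^{-1/2}\le e^{u/K}\qquad(0\le u\le K/2).$$

Averaging over $\xi$ first bounds the required expectation by
$$\exp\Big(-\frac{\lambda\Delta^2}2+\frac{\lambda^2\Delta^2}{2k}\Big)\,\mathbb E\exp\Big(-\frac{\lambda\Delta\zeta}2+\frac{\lambda^2\zeta^2}{2k}\Big).$$
By Cauchy–Schwarz, the last expectation is at most $\exp\big(\frac{\lambda^2\Delta^2}{8K}+\frac{\lambda^2}{2kK}\big)$. Now use $\lambda\le k/4\le K/4$. ∎

## Appendix B. Concentration of the Hellinger Statistic

We use Hoeffding's comparison theorem [18, Theorem 4]: a continuous convex function of a sample sum has no larger expectation under sampling without replacement than with replacement.

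**Lemma 10.** Let populations $0$ and $1$ be equal or disjoint, each with at least $4K$ members. Let their feature laws be $r_0,r_1$, on $q^3$ features. Draw uniformly random disjoint samples: $K$ members of each population, and $k\le K$ more from population $\iota$. Call their empirical laws $\hat r_0,\hat r_1,\hat r_*$, and define $S$ by (6). For $\lambda=k/(66q^3)$,
$$\mathbb Ee^{-(-1)^\iota\lambda S}\le3^{k/K}\exp\big(-\lambda H^2(r_0,r_1)/16\big).$$

*Proof.* Condition on the two samples of size $K$. Let $\check r$ be the feature law of what remains of population $\iota$. Put $h=H(\hat r_0,\hat r_1)$, $\delta=H(\check r,\hat r_\iota)$ and
$$\mathcal E=H^2(\hat r_0,r_0)+H^2(\hat r_1,r_1)+H^2(\check r,r_\iota).$$
The triangle inequality gives $\delta^2\le2\mathcal E$ and $h^2\ge H^2(r_0,r_1)/2-2\mathcal E$.

The definition of $\psi$ gives $|\psi|\le1$, $\langle\hat r_0-\hat r_1,\psi\rangle=h^2$ and $\|\psi\sqrt{\hat r_\iota}\|_2\le h$. Hence $\|\psi\sqrt{\check r}\|_2\le h+\delta$. By Cauchy–Schwarz, $|\langle\check r-\hat r_\iota,\psi\rangle|\le\delta(2h+\delta)$. The conditional mean of $(-1)^\iota S$ is therefore at least
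$$h^2/2-\delta(2h+\delta)\ge h^2/4-5\delta^2 .$$

Apply the comparison theorem to the third sample, together with $e^x\le1+x+x^2$ for $|x|\le1$. Since $\lambda\le k/16$, the conditional expectation of $e^{-(-1)^\iota\lambda S}$ is at most
$$\exp\Big(-\lambda\Big(\frac{h^2}4-5\delta^2\Big)+\frac{\lambda^2}k(h+\delta)^2\Big)\le\exp\Big(-\frac\lambda{16}H^2(r_0,r_1)+11\lambda\mathcal E\Big).$$

It remains to average over the conditioning. The quantity $\mathcal E$ is a sum of $3q^3$ terms $G=(\sqrt{\hat p}-\sqrt p)^2$. In each, $\hat p$ is the frequency of a feature in a uniform sample of size at least $K$, and $p$ is its population frequency. Chernoff's bound holds for such samples by the comparison theorem, and the binary divergence of $\hat p$ from $p$ is at least $G$. So $\Pr[KG>u]\le2e^{-u}$, which gives $\mathbb Ee^{KG/2}\le3$.

Hölder's inequality now gives $\mathbb Ee^{K\mathcal E/(6q^3)}\le3$. By Jensen's inequality, $\mathbb Ee^{11\lambda\mathcal E}\le3^{k/K}$. ∎
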